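\documentclass[11pt, reqno]{amsart}
\usepackage{fullpage}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Comp}{\mathbb C}
\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\smin}{\sigma_{\min}}

\title[Index Detection for Arbitrary Pencils]{Index Detection for Arbitrary Matrix Pencils: Sharp Bounds and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Explicit bounds are proved for the eigenvalues of $\lambda(E+\tau I)-A$ that emerge from the Kronecker blocks at infinity. The pencil may have any index and may be singular, and no eigenvector condition number is involved. The admissible size of the errors is shown to be optimal. A skew-Hermitian doubling makes the method applicable to every pencil. Conversely, fractional growth observed at two values of $\tau$ is shown to force proximity to a well-conditioned pencil with the corresponding blocks.
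\end{abstract}

\maketitle

\section{Introduction}

The Kronecker structure of a pencil $\lambda E-A$ is traditionally computed by the staircase algorithm \cite{VD}, which rests on a sequence of rank decisions. Blazhko and Wojtylak \cite{BW} recently proposed an alternative, in the spirit of the perturbation methods for singular pencils \cite{HMP}. One computes the eigenvalues of $\lambda(E+\tau I)-A$ and reads the \emph{index} $k$, the size of the largest block at infinity, from their growth $\tau^{-1/k}$. As data and arithmetic are inexact, the object to study is
\begin{equation}\label{pert}
\lambda(E+\tau I+\Delta_E)-(A+\Delta_A),\qquad \norm{\Delta_E}\le\delta_E,\quad \norm{\Delta_A}\le\delta_A .
\end{equation}

The main result of \cite{BW}, Theorem 1.1 there, treats regular pencils with $E\ge0$ whose blocks at infinity all have size two. Partition $E$ and $A$ according to $\ran E\oplus\ker E$, and let $\delta_E=\delta_A=\delta<\smin(E_{11})$. The result states that for $\delta<\tau\le\tau_0$, where $\tau_0$ depends on the pencil, some eigenvalue $\mu$ of \eqref{pert} satisfies
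\begin{equation}\label{old}
\sqrt{\frac{\smin(A_{12}A_{21})}{\tau(\frac32\norm{E_{11}}+2\tau)}}-\gamma\le|\mu|\le\sqrt{\frac{2\norm{A_{12}A_{21}}}{\tau\,\smin(E_{11})}}+\gamma,
\qquad \gamma=\delta\,\kappa_V\,\frac{\tau+\norm A}{\tau(\tau-\delta)} .
\end{equation}
Here $\kappa_V$ is the eigenvector condition number of $(E+\tau I)^{-1}A$. The term $\gamma$ dominates unless $\delta=O(\tau^2)$, and the lower bound is void as soon as $\lambda E-A$ has a finite eigenvalue, see Remark~\ref{rem:compare}. This raises the first question.

\medskip
(Q1) \emph{For which pencils does the perturbation $\tau I$ reveal the blocks at infinity, and how large may the errors be?}
\medskip

We answer it in terms of a single number $\omega\in[0,1]$. If $\omega>0$, all block sizes are revealed, with explicit two-sided bounds, for $\delta_E$ up to $\omega\tau$ and $\delta_A$ up to a multiple of $\tau^{1-1/k}$. Neither threshold can be improved. The value $\omega=0$ does occur, even for $E\ge0$, and then the method can report a wrong index. Hence we ask:

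\medskip
(Q2) \emph{Is there a deterministic perturbation that works for every pencil?}
\medskip

It suffices to apply $\tau I$ to a pencil of twice the size. Both answers go from the structure to the eigenvalues, whereas in practice one needs the opposite direction. That direction is the central question of \cite{BW}, where the evidence for it is described as heuristic.

\medskip
(Q3) \emph{Does an observed growth $\tau^{-1/j}$ imply that the pencil is close to one with a block of size $j$?}
\medskip

We prove that it does, simultaneously for all blocks, provided the pencil is not nearly singular.

Let us place these results in the literature. For a fixed direction of perturbation and $\tau\to0$, the leading terms of the eigenvalues are classical \cite{Lid,LN,MBO}; singular pencils are treated in \cite{DDM}. The inequality $\omega>0$ is Lidskii's genericity condition for the direction $I$. Definite perturbations of Hermitian problems are known to behave generically, cf.\ \cite{GLR}. Our doubling is modelled on optimal regulators, whose poles form Butterworth patterns \cite{Kwa,Sha}. All of this work is asymptotic. Non-asymptotic annuli are available for a single Jordan block \cite{DH} and, in terms of the coefficients of a matrix polynomial, from Rouch\'e's and Pellet's theorems \cite{BNS,Mel}. We count eigenvalues in the same way, after a reduction adapted to the Jordan chains. The recent paper \cite{TW} approaches the largest Jordan block through singular values of powers and machine learning. We are not aware of earlier bounds for \eqref{pert} beyond \eqref{old}, nor of an earlier answer to (Q3).

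Throughout, norms are Euclidean or spectral, $\Pi_{\mathcal X}$ is the orthogonal projection onto $\mathcal X$, and eigenvalues are counted with algebraic multiplicity.

\subsection{Bounds for the expansions}
Let $\lambda E-A\in\Comp^{n,n}[\lambda]$ have $m_j$ Kronecker blocks of size $j$ at infinity. Assume that $\mathcal S:=\{j\ge1:m_j>0\}$ is nonempty, so that $k=\max\mathcal S$. Put $P(z):=E-zA$ and, for $j\ge0$,
\[
\V_j:=\{x(0):\ x\in\Comp^n[z],\ P(z)x(z)=O(z^j)\text{ as }z\to0\}.
\]
Define $\W_j$ in the same way for $E^*-zA^*$. Thus $\V_1=\ker E$, and $\V_j$ consists of the vectors that start a chain of length $j$. One has $\dim\V_j=\dim\W_j$, and
\[
\omega:=\min\{\norm{\Pi_{\W_j}v}:\ j\ge1,\ v\in\V_j,\ \norm v=1\}
\]
is the cosine of the largest angle between these subspaces. Let $\V_j^\circ:=\V_j\ominus\V_{j+1}$ and $\W_j^\circ:=\W_j\ominus\W_{j+1}$. By Proposition~\ref{prop:form} below, the rule
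\begin{equation}\label{Gamma}
\Gamma_j\,x(0):=\Pi_{\W_j}\lim_{z\to0}z^{-j}P(z)x(z)
\end{equation}
defines a bijection $\Gamma_j:\V_j^\circ\to\W_j^\circ$. We write $a_j:=\smin(\Gamma_j)$ and $b_j:=\norm{\Gamma_j}$. In particular, $a_0$ is the smallest nonzero singular value of $E$ ($a_0=\infty$ if $E=0$). Finally, $\ell$ is the bound on the chains given in \eqref{ell}. None of these numbers depends on $\tau$ or on the errors.

\begin{theorem}\label{thm1}
Let $\lambda E-A$ be a square pencil, regular or singular, of index $k\ge1$. Let $\tau>0$, $\rho>2\ell$ and $\eta$ satisfy
\begin{equation}\label{eta}
\frac{\tau+\delta_E+\delta_A/\rho}{(1-\ell/\rho)^2}-\tau\le\eta<\omega\tau .
\end{equation}
With $s:=\sqrt{1-\omega^2}$, put
\[
\tau_-:=\frac{\omega\tau-\eta}{1+s},\qquad \tau_+:=\tau+\eta+\frac{s\tau^2}{\tau_-},\qquad
I_j:=\Big[\Big(\frac{a_j}{\tau_+}\Big)^{1/j},\Big(\frac{b_j}{\tau_-}\Big)^{1/j}\Big],\quad j\in\mathcal S .
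\]
Assume that $\tau_+<a_0$, that $\rho<\min I_k$, and that $\max I_j<\min I_i$ for all $i<j$ in $\mathcal S$. Then every pencil \eqref{pert} is regular and has $n$ finite eigenvalues. For each $j\in\mathcal S$, exactly $jm_j$ of them have modulus in $I_j$. All the others have modulus less than $\rho$.

If $\omega=1$, then $\tau_\pm=\tau\pm\eta$, and each eigenvalue $\mu$ with $|\mu|\in I_j$ satisfies
\begin{equation}\label{pseudo}
\smin(\Gamma_j+\tau\mu^jI)\le\eta|\mu|^j .
\end{equation}
\end{theorem}

Section~\ref{sec:thm1} contains the following complements.
\begin{itemize}
\item For any $\theta<\omega$, the assumptions hold for small $\tau$ if $\delta_E\le\theta\tau$ and $\delta_A\le c\tau^{1-1/k}$ with a suitable $c>0$ (Corollary~\ref{cor:range}).
\item In an explicit range of $\tau$, one eigenvalue computation gives all the numbers $m_j$ (Corollary~\ref{cor:round}).
\item The pencils of \cite{BW} have $\omega=1$. For small $\tau$, the term $\gamma$ can be deleted from \eqref{old}, even for errors of order $\tau$ in $E$ and $\sqrt\tau$ in $A$ (Corollary~\ref{cor:two}).
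\item Both thresholds are optimal for every regular pencil (Proposition~\ref{prop:sharp}).
\end{itemize}

\subsection{A perturbation that works for every pencil}
Consider pencils with
\begin{equation}\label{posH}
E+E^*\ge0,\qquad A+A^*\le0 .
\end{equation}
This class was studied in \cite{MMW}. It contains the dissipative Hamiltonian pencils $\lambda E-(J-R)$, where $E,R\ge0$ and $J=-J^*$. It also contains the \emph{doubling}
\begin{equation}\label{double}
\lambda\widehat E-\widehat A:=\lambda\begin{bmatrix}0&E\\-E^*&0\end{bmatrix}-\begin{bmatrix}0&A\\-A^*&0\end{bmatrix}
\end{equation}
of an arbitrary, possibly rectangular, pencil. The doubling is strictly equivalent to the direct sum of $\lambda E-A$ and $\lambda E^*-A^*$, so it has $2m_j$ blocks of size $j$ at infinity. Errors in $E,A$ produce errors of the same norm in $\widehat E,\widehat A$.

\begin{theorem}\label{thm2}
Let $E,A\in\Comp^{n,n}$ satisfy \eqref{posH}.
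\begin{enumerate}[\rm (i)]
\item One has $\V_j=\W_j$ for all $j$, that is, $\omega=1$.
\item Let $\tau>0$ be arbitrary and $\delta_E\le\tau/4$. Order the eigenvalues $\mu_i$ of $\lambda(E+\tau I)-A$ and $\mu_i^\Delta$ of \eqref{pert} by decreasing modulus. Then, with $C_i:=3^7i^2(n+1-i)^2$,
\[
|\mu_i^\Delta|\le C_i\max\{|\mu_i|,4\delta_A/\tau\},\qquad |\mu_i|\le C_i\max\{|\mu_i^\Delta|,4\delta_A/\tau\},\qquad i=1,\dots,n .
\]
\end{enumerate}
\end{theorem}

By (i), Theorem~\ref{thm1} recovers the structure at infinity of every pencil from its doubling. Part (ii) is cruder, but it holds for all $\tau$ and its constant depends on the dimension only. Some dependence on the dimension is unavoidable, see Subsection~\ref{ex:dim}.

\subsection{The converse}
Fix a nilpotent Jordan matrix $N$ with blocks of sizes $k=k_1\ge\dots\ge k_m\ge1$. We say that the pencil $\lambda E-A$ \emph{shows these sizes at $\tau$ within a factor $K$} if the eigenvalues of $\lambda(\widehat E+\tau I)-\widehat A$ can be split as follows. For each $i=1,\dots,m$ there is a group of $2k_i$ eigenvalues with $K^{-1}\le\tau|\mu|^{k_i}\le K$, and the remaining eigenvalues satisfy $|\mu|\le K$.

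\begin{theorem}\label{thm3}
For all $n$ and $K\ge1$ there is $C=C(n,K)\ge1$ with the following property. Let $E,A\in\Comp^{n,n}$ satisfy $\norm E,\norm A\le K$ and $\max_{|\lambda|=1}|\det(\lambda E-A)|\ge1/K$. Suppose that $\lambda E-A$ shows the sizes $k_1,\dots,k_m$ within a factor $K$ at two values $\tau_1,\tau_2$, where $0<C\tau_1\le\tau_2\le1/C$. Then there is a pencil
\begin{equation}\label{weier}
\lambda E'-A'=S\diag(\lambda N-I,\ \lambda I-M)\,T,\qquad \norm{S^{\pm1}},\norm{T^{\pm1}},\norm M\le C,
\end{equation}
such that
\[
\norm{E-E'}\le C\tau_1,\qquad \norm{A-A'}\le C\tau_1^{1/k}.
\]
Under \eqref{posH}, the same holds with $\lambda(E+\tau I)-A$ in place of the doubling and groups of $k_i$ eigenvalues.
\end{theorem}

The bounds in \eqref{weier} are part of the point. A pencil with blocks $(2,2)$ is arbitrarily close to pencils of index four, so proximity alone does not identify a structure. For $k=2$, the distances $\tau$ and $\sqrt\tau$ are of the same orders as the errors tolerated by Theorem~\ref{thm1}. The constant $C$ comes from a compactness argument and is not explicit.

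\subsection{Organization of the paper}
Section~\ref{sec:thm1} contains the proof of Theorem~\ref{thm1} and its complements. Theorems~\ref{thm2} and~\ref{thm3} are proved in Sections~\ref{sec:thm2} and~\ref{sec:thm3}. Section~\ref{sec:ex} collects examples that can be computed by hand.

\section{Theorem~\ref{thm1}: a normal form, proof, and corollaries}\label{sec:thm1}

Inspecting the blocks of the Kronecker form shows that $\dim\V_j^\circ=\dim\W_j^\circ=m_j$ for $j\ge1$. It also shows that $\V_j=\V_{k+1}$ for $j>k$, and that each vector of $\V_{k+1}$ equals $x(0)$ for a polynomial $x$ with $Px=0$. Since $\dim\ker E=\dim\ker E^*$, we get $\dim\V_j=\dim\W_j$ for all $j$. We begin with a variant of the local Smith form in which the transformations equal $I$ at $z=0$.

\begin{proposition}\label{prop:form}
Formula \eqref{Gamma} defines a bijection $\Gamma_j:\V_j^\circ\to\W_j^\circ$. There are a matrix $F$ and a matrix polynomial $X(z)=I+zX_1+z^2X_2+\cdots$ such that
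\begin{equation}\label{form}
P(z)X(z)=(I-zF)D(z),\qquad D(z):=\sum_{j=0}^kz^j\,\Gamma_j\Pi_{\V_j^\circ}.
\end{equation}
\end{proposition}

\begin{proof}
The relation $P(z)x(z)=z^ju+O(z^{j+1})$ is a block bidiagonal linear system for the coefficients $x_0,\dots,x_j$, with right-hand side $(0,\dots,0,u)$. The solutions of the adjoint homogeneous system are the coefficients, in reverse order, of the polynomials $y$ with $(E^*-zA^*)y(z)=O(z^{j+1})$. By the Fredholm alternative,
\begin{equation}\label{fred}
P(z)x(z)=z^ju+O(z^{j+1})\ \text{ is solvable}\iff u\perp\W_{j+1}.
\end{equation}
Hence the right-hand side of \eqref{Gamma} lies in $\W_j^\circ$. It vanishes if $x(0)=0$: this is clear for $j=0$, and for $j\ge1$ it follows from \eqref{fred} applied to $x(z)/z$. So \eqref{Gamma} defines a linear map on $\V_j$ that vanishes on $\V_{j+1}$. By \eqref{fred} it is onto $\W_j^\circ$. As the dimensions agree, its restriction to $\V_j^\circ$ is bijective.

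Choose bases of $\V_0^\circ,\dots,\V_k^\circ$ and $\V_{k+1}$. For a basis vector $v\in\V_j^\circ$, take $x$ with $x(0)=v$ and $Px=z^ju+O(z^{j+1})$. If $j=0$, then $u=\Gamma_0v$. If $j\ge1$, then $u-\Gamma_jv\perp\W_j$, so \eqref{fred} gives $\tilde x$ with $P\tilde x=z^{j-1}(u-\Gamma_jv)+O(z^j)$, and we replace $x$ by $x-z\tilde x$. After truncating $x$ at degree $j$ we have, in both cases,
\[
P(z)x(z)=z^j(\Gamma_jv-zAx_j).
\]
Set $X(z)v:=x(z)$ and $F\Gamma_jv:=Ax_j$. The vectors $\Gamma_jv$ form a basis of $\W_{k+1}^\perp$, and we put $F=0$ on $\W_{k+1}$. For a basis vector $v\in\V_{k+1}$, let $X(z)v$ be a polynomial null vector of $P$ with value $v$ at zero. Then \eqref{form} holds on each basis vector.
\end{proof}

For any $F$ and $X$ as in \eqref{form}, we may take
\begin{equation}\label{ell}
\ell:=\max\big\{\norm F,\ \norm{X_1},\ \norm{X_2}^{1/2},\ \norm{X_3}^{1/3},\dots\big\}.
\end{equation}
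The next lemma takes the place of the Bauer--Fike theorem.

\begin{lemma}\label{lem:gap}
Let $0\le\eta<\omega\tau$, let $\tau_\pm$ be as in Theorem~\ref{thm1}, and let $\V=\V_j$, $\W=\W_j$. Suppose that a matrix $D$ maps $\V$ into $\W$ and $\V^\perp$ into $\W^\perp$. Suppose also that $\norm{Dx}<\tau_-$ for unit $x\in\V$ and $\norm{Dx}>\tau_+$ for unit $x\in\V^\perp$. Then $\smin(D+\tau I)>\eta$.
\end{lemma}

\begin{proof}
The maps $\Pi_\W|_\V$ and $\Pi_\V|_\W$ are adjoint to each other and act between spaces of equal dimension. Both are therefore bounded below by $\omega$, whence $\norm{\Pi_{\W^\perp}\Pi_\V}\le s$ and $\norm{\Pi_\W\Pi_{\V^\perp}}\le s$. Let $x$ be a unit vector whose components in $\V^\perp$ and $\V$ have norms $\xi_1$ and $\xi_2$. For $y=(D+\tau I)x$ we get
\[
\norm{\Pi_{\W^\perp}y}\ge(\tau_+-\tau)\xi_1-s\tau\xi_2,\qquad \norm{\Pi_\W y}\ge(\omega\tau-\tau_-)\xi_2-s\tau\xi_1 .
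\]
The first inequality is strict if $\xi_1>0$, and the second if $\xi_2>0$. Multiply them by $\xi_1$ and $\xi_2$, add, and apply the Cauchy--Schwarz inequality. Since $\omega\tau-\tau_-=\eta+s\tau_-$, this gives
\[
\norm y>\eta+s\Big(\frac{\tau^2}{\tau_-}\xi_1^2-2\tau\xi_1\xi_2+\tau_-\xi_2^2\Big)\ge\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $|z|\le1/\rho$ and $t:=\ell/\rho<1/2$. Then $L(z):=(I-zF)^{-1}$ exists, and both $L(z)$ and $X(z)$ differ from $I$ by at most $t/(1-t)<1$. So they are invertible and have norm at most $(1-t)^{-1}$, and $\norm{LX-I}\le(1-t)^{-2}-1$. By \eqref{form} and \eqref{eta},
\begin{equation}\label{reduced}
L(z)\big(P(z)+\tau I+\Delta_E-z\Delta_A\big)X(z)=D(z)+\tau I+\Theta(z),\qquad \norm{\Theta(z)}\le\eta ,
\end{equation}
where $\Theta=\tau(LX-I)+L(\Delta_E-z\Delta_A)X$. The zeros of the determinant of \eqref{reduced} in $|z|\le1/\rho$ are the reciprocals of the eigenvalues of \eqref{pert} with $\rho\le|\mu|\le\infty$.

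Fix $r\in(0,1/\rho]$ such that $1/r$ lies in none of the intervals. As the intervals are ordered, there is $j\in\{1,\dots,k+1\}$ such that $I_i$ lies above $1/r$ for $i<j$ and below $1/r$ for $i\ge j$. This means that
\[
a_ir^i>\tau_+\quad(i\in\mathcal S\cup\{0\},\ i<j),\qquad b_ir^i<\tau_-\quad(i\in\mathcal S,\ i\ge j).
\]
Hence, for $|z|=r$ and $u\ge1$, Lemma~\ref{lem:gap} applies to
\[
D_u(z):=uD(z)\Pi_{\V_j^\perp}+u^{-1}D(z)\Pi_{\V_j}.
\]
Thus $D_u(z)+\tau I$ for $u\ge1$, and $D(z)+\tau I+h\Theta(z)$ for $0\le h\le1$, are invertible on the circle $|z|=r$. In particular, \eqref{pert} is regular and has no eigenvalue of modulus $1/r$. By the argument principle, the determinants of all these matrix functions have the same number of zeros in $|z|<r$.

To find this number, write $D_u+\tau I$ as a block matrix from $\V_j^\perp\oplus\V_j$ to $\W_j^\perp\oplus\W_j$, and divide the first block row by $u$. As $u\to\infty$, the result converges uniformly on $|z|\le r$ to a block triangular matrix. Its diagonal blocks are $\bigoplus_{i<j}z^i\Gamma_i$ and the invertible constant block $\tau\Pi_{\W_j}|_{\V_j}$. So the number of zeros is $\sum_{i<j}im_i$.

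For small $r$ we have $j=1$, so there is no infinite eigenvalue. Taking $1/r$ on either side of each interval, and $1/r=\rho$, gives the stated counts.

Let finally $\omega=1$, so that $\V_i=\W_i$ for all $i$. Then $D(z)+\tau I$ is the orthogonal sum of the blocks $z^i\Gamma_i+\tau I$ and of $\tau I$ on $\V_{k+1}$. Let $z=1/\mu$, where $\mu$ is an eigenvalue with $|\mu|\in I_j$. By \eqref{reduced}, one of the blocks has a singular value at most $\eta$. For $i\ne j$ we have $a_i|z|^i>\tau+\eta$ or $b_i|z|^i<\tau-\eta$, and also $\tau>\eta$. So it is the $j$th block, which gives \eqref{pseudo}.
\end{proof}

\begin{corollary}\label{cor:range}
Let $0\le\theta<\omega$. There are $c,\tau_*>0$ such that, for $\tau\le\tau_*$, $\delta_E\le\theta\tau$ and $\delta_A\le c\tau^{1-1/k}$, the assumptions of Theorem~\ref{thm1} hold with $\rho$ a fixed multiple of $\tau^{-1/k}$ and
\[
\eta=\delta_E+O\big(\tau^{1/k}(\tau+\delta_A)\big).
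\]
\end{corollary}

\begin{proof}
As long as $\eta\le\frac12(\theta+\omega)\tau$, the ratios $\tau_\pm/\tau$ stay in a fixed compact subset of $(0,\infty)$. For small $\tau$ we then have $\tau_+<a_0$, and the intervals are ordered and lie above $\rho:=c_1\tau^{-1/k}$ for a suitable $c_1>0$. Let $\eta$ be the left-hand side of \eqref{eta} for this $\rho$. It has the stated form, so it is at most $\frac12(\theta+\omega)\tau$ when $c$ and $\tau_*$ are small.
\end{proof}

\begin{corollary}\label{cor:round}
Let $K$ be an upper bound for $1/\omega$, $\ell$, $1/a_0$, and for $b_j$ and $1/a_j$, $j\in\mathcal S$. Assume that
\[
\delta_E,\delta_A\le\omega\tau/4,\qquad \tau<(6K^2)^{-2k-1}.
\]
Then, for every $j\ge1$, exactly $jm_j$ eigenvalues $\mu$ of \eqref{pert} have $|\mu|\ge16K^2$ and $j$ as the nearest integer to $\log(1/\tau)/\log|\mu|$.
\end{corollary}

\begin{proof}
Take $\rho=16K^2$ and $\eta=\omega\tau/2$. We have $\ell/\rho\le\omega/16$, and $(1-t)^{-2}\le1+\frac94t$ on $[0,\frac1{16}]$. So the left-hand side of \eqref{eta} is below $0.45\,\omega\tau$. Further, $\tau_-\ge\tau/(4K)$ and $\tau_+\le6K\tau<a_0$. Hence every $t\in I_j$ satisfies
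\[
|j\log t-\log(1/\tau)|\le\log(6K^2).
\]
The bound on $\tau$ now gives $t>(6K^2)^2>\rho$, and therefore $|j-\log(1/\tau)/\log t|<1/2$. In particular the intervals are ordered, and Theorem~\ref{thm1} applies.
\end{proof}

\begin{corollary}\label{cor:two}
Let $\lambda E-A$ be regular, with $E\ge0$ and $\mathcal S=\{2\}$. Then $\omega=1$ and $\Gamma_2=-A_{21}E_{11}^{-1}A_{12}$. Under the assumptions of Theorem~\ref{thm1}, the $2m_2$ largest eigenvalues of \eqref{pert} satisfy
\begin{equation}\label{new2}
\sqrt{\frac{\smin(A_{21}E_{11}^{-1}A_{12})}{\tau+\eta}}\le|\mu|\le\sqrt{\frac{\norm{A_{21}E_{11}^{-1}A_{12}}}{\tau-\eta}} .
\end{equation}
Moreover, there are $c,\tau_*>0$ such that all of them satisfy \eqref{old} with $\gamma=0$ whenever $\tau\le\tau_*$, $\delta_E\le c\tau$ and $\delta_A\le c\sqrt\tau$.
\end{corollary}

\begin{proof}
Here $\V_1=\V_2=\ker E=\W_1=\W_2$ and $\V_3=\{0\}$, so $\omega=1$ and $A(\ker E)\subseteq\ran E$. Let $E^\dagger$ be the Moore--Penrose inverse. Direct multiplication shows that \eqref{form} holds with the stated $\Gamma_2$ and
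\[
X_1=E^\dagger A\,\Pi_{\ker E},\qquad X_2=(E^\dagger A)^2\,\Pi_{\ker E},\qquad F=AE^\dagger+AX_2\Gamma_2^{-1}\Pi_{\ker E}.
\]
This gives \eqref{new2}, with an explicit $\ell$.

The eigenvalues of $\Gamma_2$ are nonzero eigenvalues of $-E_{11}^{-1}A_{12}A_{21}$. Their moduli thus lie between $\smin(A_{12}A_{21})/\norm{E_{11}}$ and $\norm{A_{12}A_{21}}/\smin(E_{11})$. By Corollary~\ref{cor:range}, $\eta/\tau=O(c+\sqrt\tau)$. By \eqref{pseudo} and \eqref{new2}, $-\tau\mu^2$ is then as close to the spectrum of $\Gamma_2$ as we wish, once $c$ and $\tau_*$ are small. The factors $\frac32$ and $2$ in \eqref{old} leave the necessary margin.
\end{proof}

\begin{remark}\label{rem:compare}
In this setting $(E+\tau I)^{-1}A$ has norm at least $\norm{A_{21}}/\tau$ and spectral radius $O(\tau^{-1/2})$. So $\kappa_V$ is at least of order $\tau^{-1/2}$, and $\gamma$ is at least of order $\delta\tau^{-5/2}$. Thus \eqref{old} shows the square-root law only for $\delta=O(\tau^2)$, and its refinement for $\Delta_E=0$, \cite[Corollary 2.2]{BW}, only for $\delta=O(\tau)$. Corollary~\ref{cor:two} admits the orders $\tau$ and $\sqrt\tau$, respectively.

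Further, $A_{12}A_{21}$ has size $n-m_2$ and rank at most $m_2$. It is singular if there is a finite eigenvalue, since then $n>2m_2$. In contrast, the lower bound in \eqref{new2} is always positive. On the other hand, \eqref{old} is stated on a range of $\tau$ that may be longer than ours. For pencils satisfying \eqref{posH}, the effect of the errors for all $\tau$ is covered by Theorem~\ref{thm2}(ii).
\end{remark}

We turn to optimality. Part (i) below rests on the Newton diagram argument familiar from \cite{LN,MBO}.

\begin{proposition}\label{prop:sharp}
Let $\lambda E-A$ be regular of index $k\ge1$.
\begin{enumerate}[\rm (i)]
\item There is $Y$ with $\norm Y=\omega$ and the following property. For every $C\ge1$ and all sufficiently small $\tau$, there is $i\in\mathcal S$ such that $\lambda(E+\tau I+\tau Y)-A$ has fewer than $im_i$ eigenvalues with $C^{-1}\le\tau|\mu|^i\le C$. In particular, if $\omega=0$, the method fails even without errors.
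\item For every fixed $t\in\Comp\setminus\{0\}$, the number $t\tau^{-1/k}$ is an eigenvalue of \eqref{pert} for $\Delta_E=0$ and some $\Delta_A=O(\tau^{1-1/k})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $j\ge1$ and a unit vector $v\in\V_j$ with $\norm{\Pi_{\W_j}v}=\omega$. Put $Y:=-\Pi_{\W_j}vv^*$ and $f_\tau(z):=\det(P(z)+\tau(I+Y))$. Let $\zeta>0$ be given by $\tau=\zeta^{j-1/2}$. As in \eqref{reduced}, $f_\tau(\zeta)$ equals, up to a factor tending to one, the determinant of
\[
D(\zeta)+\tau(I+Y+O(\zeta)).
\]
Divide the block row of $\W_i^\circ$ by $\zeta^i$ for $i<j$, and that of $\W_j$ by $\tau$. As $\tau\to0$, these rows converge to $\Gamma_i\Pi_{\V_i^\circ}$ and $\Pi_{\W_j}(I+Y)$, all of which annihilate $v$. Hence
\[
f_\tau(\zeta)=o(\zeta^d\tau^w),\qquad d:=\sum_{i<j}im_i,\quad w:=\sum_{i\ge j}m_i .
\]
Suppose that, along a sequence $\tau\to0$, the polynomial $f_\tau$ has $im_i$ roots of exact order $\tau^{1/i}$ for each $i\in\mathcal S$. The quotient of $f_\tau$ by the corresponding linear factors converges to $z^{-\sum im_i}\det P(z)$, which is nonzero at $0$. At $z=\zeta$, each factor has exact order $\zeta$ if $i<j$, and $\tau^{1/i}$ if $i\ge j$. So $f_\tau(\zeta)$ has exact order $\zeta^d\tau^w$, a contradiction.

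(ii) Take a polynomial $x$ with $x(0)\ne0$ and $Px=O(z^k)$. At $z=\tau^{1/k}/t$, the vector $y:=(P(z)+\tau I)x(z)$ is $O(\tau)$. Put $\Delta_A:=z^{-1}y\,x(z)^*/\norm{x(z)}^2$.
\end{proof}

\begin{remark}
The constants in Theorem~\ref{thm1} cannot be improved in general either. Let $\omega=1$, $a_j=b_j$, $\delta_A=0$ and $\delta_E=\theta\tau$ with $\theta<1$. Applying the theorem without errors, at $\tau\pm\delta_E$, shows that $\Delta_E=\pm\delta_EI$ attains the two endpoints of $I_j$ up to a factor $1+o(1)$.
\end{remark}

\section{Pencils with semidefinite Hermitian parts}\label{sec:thm2}

Under \eqref{posH} we have $P(t)+P(t)^*\ge0$ for $t\ge0$, and hence
\begin{equation}\label{accr}
\norm{(P(t)+\tau I)^{-1}}\le1/\tau,\qquad t\ge0,\ \tau>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm2}(i)]
Fix $j\ge1$, $v\in\V_j$ and $u\perp\W_j$. For $t>0$ put $\tau=t^{j-1/2}$ and $B_t:=\tau(P(t)+\tau I)^{-1}$, which is a contraction by \eqref{accr}. Take $x$ with $x(0)=v$ and $Px=O(z^j)$. Then
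\[
B_tx(t)=x(t)-\tau^{-1}B_tP(t)x(t),
\]
so $B_tv\to v$ as $t\to0$. Consequently $\norm{B_t^*v-v}^2\le2\norm v^2-2\operatorname{Re}v^*B_tv\to0$.

By \eqref{fred}, there is $\tilde x$ with $P\tilde x=z^{j-1}u+O(z^j)$. Since $B_tP(t)=\tau(I-B_t)$, we get
\[
B_tu=t^{1-j}\tau(I-B_t)\tilde x(t)+O(t)\to0 .
\]
Therefore $v^*u=\lim(B_t^*v)^*u=\lim v^*B_tu=0$. So $\V_j\subseteq\W_j$, and the dimensions are equal.
\end{proof}

For part (ii) we use an inequality of Bernstein--Walsh type. Resolvent bounds in which the dimension replaces a condition number were obtained for contractions by Davies and Simon \cite{DS}.

\begin{lemma}\label{lem:rat}
Let $b>0$ and $d\ge1$. Let $h$ be a $\Comp^n$-valued rational function, finite at $b$. Suppose that, for each $u\in\Comp^n$, the function $u^*h$ has at most $d$ poles in $\Comp\cup\{\infty\}$, counted with multiplicity, all of modulus at least $b$. Then
\[
\max_{[0,b]}\norm h\le3\max_{[b/(9d^2),\,b]}\norm h .
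\]
\end{lemma}

\begin{proof}
We may assume that $h$ is scalar. Put $c:=b/(9d^2)$. The function $w=\sqrt{(c-z)/(b-z)}$ maps the complement of $[c,b]$ in the Riemann sphere conformally onto the right half-plane. The images $w_i$ of the poles satisfy $|w_i|^2\ge(b-c)/(2b)$, while for $z\in[0,c)$ we have $w^2\le c/b$. So $|w/w_i|^2\le2/(9d^2-1)\le1/(2d)^2$. The maximum principle, applied to $h\prod_i(w-w_i)/(w+\overline{w_i})$, gives
\[
|h(z)|\le\Big(\frac{2d+1}{2d-1}\Big)^d\max_{[c,b]}|h|\le3\max_{[c,b]}|h|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(ii)]
Write $Q(\lambda)=\lambda(E+\tau I)-A$, and let $Q_\Delta(\lambda)$ be the pencil \eqref{pert}. By \eqref{accr}, both have invertible leading coefficients, and $\norm{Q(x)^{-1}}\le1/(\tau x)$ for $x>0$. For $x>4\delta_A/\tau$ this gives $\norm{Q(x)^{-1}(Q_\Delta(x)-Q(x))}\le1/2$. Hence $Q_\Delta(x)$ is invertible and
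\begin{equation}\label{compar}
\tfrac23\norm{Q(x)^{-1}v}\le\norm{Q_\Delta(x)^{-1}v}\le2\norm{Q(x)^{-1}v},\qquad v\in\Comp^n .
\end{equation}

Put $d:=n+1-i$ and $b:=|\mu_i^\Delta|$, and take any $a>\max\{|\mu_i|,4\delta_A/\tau\}$. Suppose that $b>C_ia$. The matrix $A(E+\tau I)^{-1}$ has a $d$-dimensional invariant subspace with eigenvalues $\mu_i,\dots,\mu_n$. The analogous matrix for $Q_\Delta$ has an $i$-dimensional one with eigenvalues $\mu_1^\Delta,\dots,\mu_i^\Delta$. The two subspaces share a vector $v\ne0$.

The functions $f:=Q^{-1}v$ and $g:=Q_\Delta^{-1}v$ are strictly proper, with denominators $\prod_{p\ge i}(x-\mu_p)$ and $\prod_{p\le i}(x-\mu_p^\Delta)$. Put
\[
\alpha:=\max_{x\in[a,b]}x\norm{f(x)}>0,\qquad\beta:=\max_{x\in[a,b]}\norm{g(x)}>0 .
\]
Lemma~\ref{lem:rat} applies to $g$ on $[0,b]$, with $i$ poles, and to $\xi^{-1}f(1/\xi)$ on $[0,1/a]$, with $d$ poles. Together with \eqref{compar}, it gives
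\[
\beta\le3\max_{[b/(9i^2),\,b]}\norm g\le3\cdot2\cdot\frac{9i^2}{b}\,\alpha,\qquad
\alpha\le3\max_{x\in[a,\,9d^2a]}x\norm{f(x)}\le3\cdot\frac32\cdot9d^2a\,\beta .
\]
Multiplying these, we obtain $b\le3^7i^2d^2a=C_ia$, a contradiction. This proves the first inequality. For the second, exchange the roles of $Q$ and $Q_\Delta$; the factors $2$ and $\frac32$ merely change places.
\end{proof}

\begin{remark}
Since the doubling needs no assumption, it can also be applied to $\lambda(A-\lambda_0E)-E$. This reveals the blocks at a finite eigenvalue $\lambda_0$. Likewise, let $M_h=(E-hA)^{-1}(E+hA)$ be the Cayley transform used in \cite{BW}. The doubling of $\lambda(M_h+I)-I$ reveals the Jordan blocks of $M_h$ at $-1$, without randomization.
\end{remark}

\section{Proof of Theorem~\ref{thm3}}\label{sec:thm3}

For $0\le l\le n$, let $\Lambda^{n-l}P(z)=\sum_dc_{l,d}(P)z^d$ be the compound matrix formed by the minors of $P(z)$ of order $n-l$, with $\Lambda^0=1$. Put $k_i:=0$ for $i>m$, and
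\[
d_l:=\sum_{i>l}k_i,\qquad \Phi(P):=\big(c_{l,d}(P)\big)_{0\le l<m,\ 0\le d<d_l},\qquad \psi(S,T,M):=S\diag(N-zI,\ I-zM)\,T .
\]
By the local Smith form, a regular pencil has the block sizes $k_1,\dots,k_m$ at infinity exactly when $\Lambda^{n-l}P$ vanishes to order $d_l$ at $z=0$, and to no higher order, for every $l$. In particular, $\Phi\circ\psi=0$.

We first show that $\Phi$ controls the distance to such pencils. For nilpotent matrices, related equations are studied in \cite{Wey}, and the description of the tangent space used below is that of Arnold \cite{Arn}.

\begin{lemma}\label{lem:trans}
Let $P_0=\psi(S_0,T_0,M_0)$ with $S_0,T_0$ invertible, and let $\mathcal U$ be a neighborhood of $(S_0,T_0,M_0)$. There is $C_0$ such that every pencil $P$ sufficiently close to $P_0$ lies within distance $C_0\norm{\Phi(P)}$ of $\psi(\mathcal U)$.
\end{lemma}

\begin{proof}
Let $\Phi'$ and $\psi'$ be the derivatives at $P_0$ and $(S_0,T_0,M_0)$. Clearly $\ran\psi'\subseteq\ker\Phi'$, and we claim that equality holds. By the Cauchy--Binet formula, we may take $S_0=T_0=I$. Then $\ran\psi'$ consists of the pencils
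\[
XP_0+P_0Y-z\diag(0,M'),\qquad X,Y,M'\text{ constant}.
\]
Their $(2,2)$ blocks are arbitrary. So are their off-diagonal blocks, because the maps $Y\mapsto Y-NYM_0$ and $X\mapsto X-M_0XN$ are invertible for nilpotent $N$. The coefficient of $z$ in the $(1,1)$ block is arbitrary too. It is therefore enough to consider $H=\diag(B,0)\in\ker\Phi'$ with a constant matrix $B$.

Choose $U(z),V(z)$, analytic and invertible near $0$, with $UP_0V=\Sigma:=\diag(z^{k_1},\dots,z^{k_n})$. Put $G:=UHV$. By the Cauchy--Binet formula, for $1\le l\le m$ the derivative at $t=0$ of each minor of $\Sigma+tG$ of order $n-l+1$ is $O(z^{d_{l-1}})$.

Let $l=\max\{i,j\}\le m$, and take the rows $i,l+1,\dots,n$ and the columns $j,l+1,\dots,n$. For $i\ne j$ the derivative is $G_{ij}z^{d_l}$, so $G_{ij}=O(z^{k_l})$. For $i=j=l$ it is $z^{d_{l-1}}\sum_{p\ge l}G_{pp}z^{-k_p}$. So these sums are analytic at $0$, and taking differences gives $G_{ll}=O(z^{k_l})$. Thus $G_{ij}=O(z^{\min\{k_i,k_j\}})$ for all $i,j$, that is, $G=X\Sigma+\Sigma Y$ with $X,Y$ analytic at $0$.

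Transforming back and taking the $(1,1)$ block, we get
\[
B=X(z)(N-zI)+(N-zI)Y(z)
\]
for some other $X,Y$ analytic at $0$. If $Z$ commutes with $N$, it follows that $\tr\big(ZB(N-zI)^{-1}\big)=\tr\big(Z(X+Y)\big)$ is analytic at $0$. Its residue $-\tr(ZB)$ must vanish. With respect to the trace form, the annihilator of the commutant of $N$ is the set of commutators with $N$. Hence $B=X_0(N-zI)-(N-zI)X_0$ for a constant $X_0$. So $H\in\ran\psi'$, as claimed.

Let $\mathcal N$ be a complement of $\ran\psi'$ in the space of pencils. The map $(u,H)\mapsto\psi(u)+H$ on $\mathcal U\times\mathcal N$ is a submersion at the base point. So each $P$ near $P_0$ equals $\psi(u)+H$, with $u$ near $(S_0,T_0,M_0)$ and $H\in\mathcal N$ small. Then $\Phi(P)=\Phi(\psi(u)+H)-\Phi(\psi(u))$ differs from $\Phi'H$ by an arbitrarily small multiple of $\norm H$. As $\Phi'$ is injective on $\mathcal N$, we get $\norm H\le C_0\norm{\Phi(P)}$.
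\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Suppose that the statement fails for $C=1,2,\dots$, and take a sequence of counterexamples. Along it, $\tau_2\to0$ and $\tau_1/\tau_2\to0$. Passing to a subsequence, we may assume that the sizes $k_i$ are fixed and that $P\to P_0=E_0-zA_0$. The limit is regular by the assumption on the determinant. The symbols $\lesssim$ and $\asymp$ below hide constants that do not depend on the member of the sequence, nor on $x$ and $r$.

\emph{Step 1.} We show that, for $\tau\in\{\tau_1,\tau_2\}$ and $0<r\le1$,
\begin{equation}\label{trop}
\max_{l,d}\norm{c_{l,d}(P)}\tau^lr^d\asymp\prod_{i=1}^m\max\{\tau,r^{k_i}\}.
\end{equation}
For the doubling, let $e=2$ and $p(z)=\det(\widehat E+\tau I-z\widehat A)$. For the variant under \eqref{posH}, let $e=1$ and $p(z)=\det(P(z)+\tau I)$. Let $x\ge0$, and let $\sigma_i$ be the singular values of $P(x)$.

In the first case, $p(x)=\prod_i(\sigma_i^2+\tau^2)$. In the second, $P(x)+P(x)^*\ge0$, so the $i$th singular value of $P(x)+\tau I$ lies between $(\sigma_i^2+\tau^2)^{1/2}$ and $\sigma_i+\tau$. In both cases
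\[
|p(x)|^{1/e}\asymp\prod_{i=1}^n(\sigma_i+\tau)\asymp\max_l\tau^l\norm{\Lambda^{n-l}P(x)} .
\]
For polynomials $\sum q_dz^d$ of bounded degree, the maximum norm on $[0,r]$ is comparable to $\max_d\norm{q_d}r^d$. So the left-hand side of \eqref{trop} is comparable to $\max_{[0,r]}|p|^{1/e}$.

On the other hand, $p(z)=p(0)\prod_\mu(1-\mu z)$, the product being taken over the observed eigenvalues. For a polynomial of bounded degree, the largest coefficient is comparable to the Mahler measure. Applying this to $p(rz)$ gives
\[
\max_{[0,r]}|p|\asymp|p(0)|\prod_\mu\max\{1,r|\mu|\}\asymp|p(0)|\prod_{i=1}^m\max\{1,r^{k_i}/\tau\}^e .
\]
Thus \eqref{trop} holds up to a factor independent of $r$. At $r=1$, both sides are comparable to $1$ by the assumptions on the norms and on the determinant. This proves \eqref{trop}.

\emph{Step 2.} Let $l<m$, $\tau=\tau_1$ and $r=\tau_1^{1/k_{l+1}}$. The right-hand side of \eqref{trop} equals $\tau_1^lr^{d_l}$, so $\norm{c_{l,d}(P)}\lesssim\tau_1^{(d_l-d)/k_{l+1}}$. In particular,
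\begin{equation}\label{small}
\norm{\Phi(P)}\lesssim\tau_1^{1/k},\qquad\norm{c_{m-1,0}(P)}\lesssim\tau_1 .
\end{equation}

\emph{Step 3.} Put $k_0:=\infty$, and call $l\in\{0,\dots,m\}$ a \emph{corner} if $k_l>k_{l+1}$. Both $0$ and $m$ are corners. For a corner $l$ and any $\kappa\in(k_{l+1},k_l)$, the choice $r=\tau^{1/\kappa}$ turns \eqref{trop} into
\begin{equation}\label{corner}
\max_{l',d}\norm{c_{l',d}(P)}\,\tau^{\,l'-l+(d-d_l)/\kappa}\asymp1,\qquad\tau\in\{\tau_1,\tau_2\}.
\end{equation}
Fix $\kappa$ and take $\tau=\tau_2$. We check that every term with $(l',d)\ne(l,d_l)$ tends to zero.
\begin{itemize}
\item If $d\ne d_l$, the exponent becomes strictly smaller for a suitable nearby $\kappa$, and the term is still bounded for that $\kappa$.
\item If $d=d_l$ and $l'>l$, the term is $O(\tau_2)$, as the coefficients are bounded.
\item If $d=d_l$ and $l'<l$, then \eqref{corner} for $\tau_1$ shows that the term is $O\big((\tau_1/\tau_2)^{l-l'}\big)$.
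\end{itemize}
Hence $c_{l,d_l}(P_0)\ne0$ at each corner.

Let $o_l$ be the order of vanishing of $\Lambda^{n-l}P_0$ at $0$. By \eqref{small}, $o_l\ge d_l$ for $l\le m$, and we have just shown that equality holds at the corners. By the local Smith form, $o_l$ is the sum of the $n-l$ smallest partial multiplicities (zeros included), so it is convex in $l$. The sequence $d_l$ is affine between consecutive corners. So $o_l=d_l$ for all $l$, and $P_0$ has the Weierstrass form $\psi(S_0,T_0,M_0)$ with invertible $S_0,T_0$.

\emph{Step 4.} By Lemma~\ref{lem:trans} and \eqref{small}, there is a pencil $E_1-zA_1=\psi(S,T,M)$ at distance $O(\tau_1^{1/k})$ from $P$, with $S^{\pm1},T^{\pm1},M$ bounded. It remains to improve the distance in the first coefficient.

The matrix $E_0$ has rank $n-m$, and $\norm{c_{m-1,0}(P)}$ is the product of the $n-m+1$ largest singular values of $E$. By \eqref{small}, a best approximation $E'$ of $E$ of rank $n-m$ satisfies $\norm{E-E'}=O(\tau_1)$. In bases in which $E_0=\diag(I,0)$, each matrix of rank $n-m$ near $E_0$ has the form
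\[
\begin{bmatrix}B_1&B_2\\B_3&B_3B_1^{-1}B_2\end{bmatrix}=\begin{bmatrix}B_1&0\\B_3&I\end{bmatrix}E_0\begin{bmatrix}I&B_1^{-1}B_2\\0&I\end{bmatrix},
\]
with factors depending smoothly on the matrix. Applying this to $E'$ and $E_1$, we get $E'=S'E_1T'$ with $S',T'=I+O(\tau_1^{1/k})$. Put $A':=S'A_1T'$. Then $\lambda E'-A'$ satisfies the conclusion of the theorem with a constant that is bounded along the sequence. This is the desired contradiction.
\end{proof}

\begin{remark}
The exponent $1/k$ is optimal. Let $N$ be a single block, $A=I$ and $E=N+\varepsilon I$, with $\varepsilon=c\tau_1^{1/k}$. The reciprocals of the eigenvalues of the perturbed doubling are those for $\varepsilon=0$, shifted by $\varepsilon$. By Theorems~\ref{thm1} and~\ref{thm2}(i), for small $c>0$ the pencil shows the size $k$ at $\tau_1$ and $\tau_2$ within a fixed factor. However, $\tr(A^{-1}E)=k\varepsilon$, while $\tr(A'^{-1}E')=0$ for every pencil \eqref{weier}. So the distance to these pencils is at least of order $\tau_1^{1/k}$.
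\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A wrong index}
Let $A\in\Comp^{4,4}$ be the cyclic shift $e_1\mapsto e_2\mapsto e_3\mapsto e_4\mapsto e_1$, and let
\[
E_{\rm a}=\diag(1,0,1,0),\qquad E_{\rm b}=\diag(1,1,0,0).
\]
The pencil $\lambda E_{\rm a}-A$ has two blocks of size two and is covered by \cite{BW}. The pencil $\lambda E_{\rm b}-A$ has blocks of sizes three and one. For it, $\V_3=\Comp e_4$ and $\W_3=\Comp e_3$, so $\omega=0$. For both pencils and all $\tau$,
\[
\det(\lambda(E+\tau I)-A)=\lambda^4\tau^2(1+\tau)^2-1 .
\]
Thus the perturbation $\tau I$ reports index two in both cases, and Theorem~\ref{thm3} would be false for general $E\ge0$ without the doubling.

With $u=z^2+\tau^2$, the determinants $\det(\widehat E+\tau I-z\widehat A)$ of the two doublings are
\[
(u^2+\tau^2)^2\qquad\text{and}\qquad u\,(u^3+2\tau^2u+\tau^2).
\]
The first gives eight eigenvalues of order $\tau^{-1/2}$. The second gives six of order $\tau^{-1/3}$ and two of modulus $\tau^{-1}$, as Theorem~\ref{thm1} predicts.

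\subsection{Dissipative Hamiltonian pencils}
Let $A=J-R$ with $E,R\ge0$ and $J=-J^*$. Blocks of sizes one and two may now occur together. Let $A_{22}$ be the compression of $A$ to $\ker E$. Then $\V_2=\ker A_{22}$, and $\Gamma_1$ is the restriction of $-A_{22}$ to $\ker E\ominus\V_2$.

For $v\in\V_2$ we have $v^*Rv=0$, hence $Rv=0$. By Theorem~\ref{thm2}(i) and \eqref{Gamma} with $x(z)=v+zE^\dagger Av$, the map $\Gamma_2$ is the compression of $J^*E^\dagger J$ to $\V_2^\circ$. It is therefore positive definite. So \eqref{pseudo} places $-\tau\mu^2$ within distance $\eta|\mu|^2$ of an eigenvalue of this compression. Pencils $\lambda E-(J-R)Q$ with $Q>0$ and $QE\ge0$ satisfy \eqref{posH} in the inner product defined by $Q$, which was also used in \cite{BW}.

\subsection{Dependence on the dimension}\label{ex:dim}
Let $E=0$ and $\tau=1$. Let $A$ be upper triangular, with $-1$ on the diagonal and $-2$ above it. Then $A+A^*=-2\mathbf 1\mathbf 1^*$, where $\mathbf 1$ is the all-ones vector, and all $\mu_i$ equal $-1$. Take $\Delta_E=\mathbf 1\mathbf 1^*/(4n)$ and $\Delta_A=0$. The determinant formula for rank-one updates gives
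\[
1-2\,\mathbf 1^*(\lambda I-A)^{-1}\mathbf 1=\frac{\det(\lambda I+A^*)}{\det(\lambda I-A)}=\Big(\frac{\lambda-1}{\lambda+1}\Big)^n .
\]
By the same formula, the roots of $8n+\lambda\big(1-(\frac{\lambda-1}{\lambda+1})^n\big)$ are eigenvalues of \eqref{pert}. For $\lambda=n/w$, this equation tends to $8w+1=e^{-2w}$, which has infinitely many solutions. By Hurwitz's theorem, $|\mu_1^\Delta|$ grows at least linearly in $n$. Theorem~\ref{thm2}(ii) gives $O(n^2)$, and we do not know the optimal power.

\section{Conclusions}

For a regular pencil, the perturbation $\tau I$ reveals all blocks at infinity exactly when $\omega>0$. It then tolerates errors up to $\omega\tau$ in $E$ and of order $\tau^{1-1/k}$ in $A$, which answers (Q1). The doubling always has $\omega=1$, which answers (Q2). Theorem~\ref{thm3} answers (Q3) for pencils that are not nearly singular. An explicit constant in that theorem, and its extension to singular pencils, remain open.

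\begin{thebibliography}{99}

\bibitem{Arn} V.~I. Arnold, On matrices depending on parameters, \emph{Russian Math. Surveys} 26(2) (1971), 29--43.

\bibitem{BNS} D.~A. Bini, V. Noferini, and M. Sharify, Locating the eigenvalues of matrix polynomials, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013), 1708--1727.

\bibitem{BW} H. Blazhko and M. Wojtylak, A perturbation method for index detection for linear matrix pencils, arXiv:2603.21771, 2026.

\bibitem{DH} E.~B. Davies and M. Hager, Perturbations of Jordan matrices, \emph{J. Approx. Theory} 156 (2009), 82--94.

\bibitem{DS} E.~B. Davies and B. Simon, Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle, \emph{J. Approx. Theory} 141 (2006), 189--213.

\bibitem{DDM} F. De Ter\'an, F.~M. Dopico, and J. Moro, First order spectral perturbation theory of square singular matrix pencils, \emph{Linear Algebra Appl.} 429 (2008), 548--576.

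\bibitem{GLR} I. Gohberg, P. Lancaster, and L. Rodman, Perturbation of analytic Hermitian matrix functions, \emph{Applicable Anal.} 20 (1985), 23--48.

\bibitem{HMP} M.~E. Hochstenbach, C. Mehl, and B. Plestenjak, Solving singular generalized eigenvalue problems by a rank-completing perturbation, \emph{SIAM J. Matrix Anal. Appl.} 40 (2019), 1022--1046.

\bibitem{Kwa} H. Kwakernaak, Asymptotic root loci of multivariable linear optimal regulators, \emph{IEEE Trans. Automat. Control} 21 (1976), 378--382.

\bibitem{LN} H. Langer and B. Najman, Remarks on the perturbation of analytic matrix functions II, \emph{Integral Equations Operator Theory} 12 (1989), 392--407.

\bibitem{Lid} V.~B. Lidskii, Perturbation theory of non-conjugate operators, \emph{USSR Comput. Math. Math. Phys.} 6 (1966), 73--85.

\bibitem{MMW} C. Mehl, V. Mehrmann, and M. Wojtylak, Matrix pencils with coefficients that have positive semidefinite Hermitian parts, \emph{SIAM J. Matrix Anal. Appl.} 43 (2022), 1186--1212.

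\bibitem{Mel} A. Melman, Generalization and variations of Pellet's theorem for matrix polynomials, \emph{Linear Algebra Appl.} 439 (2013), 1550--1567.

\bibitem{MBO} J. Moro, J.~V. Burke, and M.~L. Overton, On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure, \emph{SIAM J. Matrix Anal. Appl.} 18 (1997), 793--817.

\bibitem{Sha} U. Shaked, The asymptotic behavior of the root-loci of multivariable optimal regulators, \emph{IEEE Trans. Automat. Control} 23 (1978), 425--430.

\bibitem{TW} M. Trojanowski and M. Wojtylak, An encoder-transformer architecture for recognition of the Jordan structure of a matrix, arXiv:2606.18185, 2026.

\bibitem{VD} P. Van Dooren, The computation of Kronecker's canonical form of a singular pencil, \emph{Linear Algebra Appl.} 27 (1979), 103--140.

\bibitem{Wey} J. Weyman, The equations of conjugacy classes of nilpotent matrices, \emph{Invent. Math.} 98 (1989), 229--245.

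\end{thebibliography}

\end{document}
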